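\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pipe}{\mathcal{P}}
\newcommand{\Gbar}{\bar{\mathcal{G}}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{How Far in Advance Must Treatment Timing Be Set?\\ Staggered Adoption Designs with Time-Varying Heterogeneity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In staggered adoption designs, the adoption dates of not-yet-treated units can serve as instruments in an interactive fixed effects model. This paper asks how far in advance those dates must be set when whoever sets them responds to news about untreated outcomes. We allow fixed effects and factor loadings to be revised over time, and we give a counting condition on the adoption schedule that is generically necessary and sufficient for identification. With $R$ factors and adoption in every period, dates must be set $2R+1$ periods ahead. That lead identifies every group-time average treatment effect that is identified with permanent heterogeneity, and a shorter lead identifies none. We also show that the failure can be invisible. For a class of models in which a transitory shock triggers adoption, the observed data satisfy the interactive fixed effects model exactly. Estimators based on that model then extrapolate a reverse regression. Their bias can exceed twice that of difference-in-differences on impact and grow exponentially afterwards.
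\end{abstract}

\section{Introduction}

When units that adopt a policy at different dates are on different paths before adopting, a researcher with panel data has to take a stand on why. A leading explanation is that untreated potential outcomes follow an interactive fixed effects model,
\begin{align}\label{eqn:ife}
Y_{it}(0)=\theta_t+\eta_i+\lambda_i'F_t+e_{it},\qquad \E[e_{it}\mid \eta_i,\lambda_i,G_i]=0,
\end{align}
where $G_i$ is the period in which unit $i$ adopts and $\lambda_i$ and $F_t$ have dimension $R$. \citet{CT}, henceforth CT, observed that the adoption dates of not-yet-treated units are instruments in this model. This identifies treatment effects without a long panel, an excluded covariate, or any restriction on serial correlation.

These instruments are unusual in that they lie in the future. Under \eqref{eqn:ife}, it is as though the whole rollout had been drawn up before the first period. In many applications, dates are set along the way. An agency adds a district to its queue after a bad year, or a worker signs up for training after a setback. Units that adopt at different future dates then differ in what has recently happened to them, and not only in their permanent traits.

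In this paper, we ask how far in advance adoption dates must be set for treatment timing to identify treatment effects. We replace \eqref{eqn:ife} by a factor model for \emph{forecasts},
\begin{align}\label{eqn:forecast}
\E[Y_{it}(0)\mid \I_{iu}]=\theta_t+\eta_{iu}+\lambda_{iu}'F_t,\qquad u\le t,
\end{align}
where $\I_{iu}$ is the information available in period $u$ to whoever sets the date. The researcher does not observe this information, and dates may depend on it in any way. The model contains \eqref{eqn:ife}, and it also contains selection on persistent shocks and gradual learning about $\lambda_i$.

Our first result answers the question for any adoption schedule. Generically, the effect for group $g$ in period $t$ is identified if and only if, in each period from $g$ to $t$, at least $R$ groups are still waiting for a date that was set at least $R+1$ periods earlier. When this holds, a sequence of instrumental variables regressions recovers the effect. When it fails, the identified set is the real line with at most one point removed. With adoption in every period and a common lead of $L$ periods between decision and adoption, the threshold is $L=2R+1$. At that lead we recover the same effects as CT, under weaker assumptions.

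One might hope that a short lead would show up in the many over-identifying restrictions of \eqref{eqn:ife}. Our second result is that it need not. Suppose that adoption responds to last period's value of a latent Markov state. The state can be, for example, a chain with $R+1$ values and an arbitrary adoption rule. Then the observed data satisfy \eqref{eqn:ife} \emph{exactly}, with the wrong treatment effects. Grouping units by future adoption dates recovers the regression of yesterday's state on today's, and the factor model inverts that regression to predict tomorrow's. A dip that would have closed is imputed to keep widening.

\subsubsection*{Related Work}

The closest papers are CT and \citet{AS}. Both identify an interactive fixed effects model from the means of adoption groups in a short panel, and both take adoption to be strictly exogenous given permanent heterogeneity. \citet{AS} impute counterfactuals one period at a time, as we do, and mention weaker selection assumptions as a possible extension. Other short-panel approaches use excluded covariates \citep{CK} or restrict serial dependence \citep{Ishimaru}. \citet{Zhang} allows selection on observed time-varying covariates and fixed latent traits. Our moment conditions use the quasi-differencing of \citet{HNR} and \citet{ALS}, and the principle that an instrument should predate the equation is standard. Our contribution is to determine which adoption dates qualify, and to show that nothing else in the model helps when too few do.

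Selection on transitory shocks goes back to \citet{Ashenfelter} and \citet{AC}, who also allow selection to occur some periods before treatment; see also \citet{Chabe}. \citet{GSW} show that parallel trends under selection on pre-treatment information amounts to a martingale condition, which corresponds to $R=0$ in \eqref{eqn:forecast}. \citet{MTT} show that pre-trends can be equal while parallel trends fails, when stationary outcomes enter the treatment rule symmetrically. Our equivalence result concerns a model designed to accommodate unequal pre-trends, and it uses neither stationarity nor symmetry. \citet{FHS} also use future treatment as an instrument, for a contemporaneous covariate that proxies a time-varying confounder. We have no such covariate.

Two ideas come from other fields. The matrix linking the past and the future of a hidden Markov process has low rank \citep[e.g.,][]{HKZ}, which is the mechanism behind our second result. With a common lead, our first result reduces to completing a low-rank matrix from a band of its entries, a problem studied by \citet{Woerdeman}. Our proofs are direct and do not rely on these papers.

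\section{Identification}

\paragraph{Notation}
There are $\T$ periods, and $\T$ is fixed. A unit's group $G$ is the period in which it becomes treated, with $G=\infty$ if it is untreated throughout. Its support is $\mathcal{G}\subseteq\{2,\ldots,\T,\infty\}$, which contains $\infty$, and $\Gbar:=\mathcal{G}\setminus\{\infty\}$. The index $k$ always ranges over $\Gbar$. We write $h_k:=\P(G=k\mid G\ge k)$, use $\Delta$ for first differences in time, and usually drop the unit subscript. Observed outcomes $Y_t$ and untreated potential outcomes $Y_t(0)$ are integrable.

\begin{assumption}[Staggered Adoption without Anticipation]\label{ass:stag}
A unit is treated in periods $t\ge G$, and $Y_t=Y_t(0)$ for $t<G$.
\end{assumption}

\begin{assumption}[Sampling]\label{ass:iid}
The researcher observes $n$ independent draws of $(Y_1,\ldots,Y_\T,G)$.
\end{assumption}

These are the same conditions as in CT. Treated outcomes are unrestricted throughout.

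\subsection{Parameters of Interest}

We target the group-time average treatment effects of \citet{CS},
\[
ATT(g,t):=\E[Y_t-Y_t(0)\mid G=g],\qquad g\in\Gbar,\ g\le t\le\T .
\]
Event studies and overall effects are weighted averages of these. It is convenient to compare each group with everyone who adopts later, so define
\[
d(k,t):=\E[Y_t(0)\mid G=k]-\E[Y_t(0)\mid G>k].
\]
This contrast is observed when $t<k$. Because $\E[Y_t(0)\mid G\ge k]=\E[Y_t(0)\mid G>k]+h_kd(k,t)$, summing over $g<k\le t$ gives the identity
\begin{align}\label{eqn:att}
ATT(g,t)=\E[Y_t\mid G=g]-\E[Y_t\mid G>t]-d(g,t)-\sum_{g<k\le t}h_k\,d(k,t).
\end{align}
The task is therefore to recover $d(k,t)$ for $g\le k\le t$.

\subsection{Identifying Group-Time Average Treatment Effects}

We fix $R\ge1$ and make the following two assumptions.

\begin{assumption}[Factor Model for Forecasts]\label{ass:forecast}
There are $\sigma$-fields $\I_1\subseteq\cdots\subseteq\I_\T$, constants $\theta_t\in\mathbb{R}$ and $F_t\in\mathbb{R}^R$, and integrable $\I_u$-measurable variables $(\eta_u,\lambda_u)$ such that \eqref{eqn:forecast} holds for $1\le u\le t\le\T$.
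\end{assumption}

\begin{assumption}[Schedule]\label{ass:schedule}
There is a known nondecreasing function $s$ on $\Gbar$, with $1\le s(k)\le k-1$, such that $\{G=k\}\in\I_{s(k)}$ for every $k$.
\end{assumption}

Assumption \ref{ass:forecast} lets the decision maker revise a unit's expected path every period. An AR(1) component $S_t$ with coefficient $\rho\neq0$ contributes one factor, with $F_t=\rho^t$ and $\lambda_u=\rho^{-u}S_u$. A random walk is absorbed by $\eta_u$. Past outcomes need not belong to $\I_u$, so $Y_t(0)$ can also contain a mean-zero component that is independent of $\I_\T$ and has arbitrary serial correlation.

Assumption \ref{ass:schedule} says that membership in group $k$ is settled by period $s(k)$. It does not restrict how the decision is made. Model \eqref{eqn:ife} is the special case in which $s\equiv1$ and $\I_u=\sigma(\eta,\lambda,G)$. The next lemma gives the full content of the two assumptions.

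\begin{lemma}\label{lem:content}
A distribution of $(Y_1(0),\ldots,Y_\T(0),G)$ is compatible with Assumptions \ref{ass:forecast} and \ref{ass:schedule} if and only if there are $\kappa_k\in\mathbb{R}$ and $\delta_k,F_t\in\mathbb{R}^R$ such that
\begin{align}\label{eqn:content}
d(k,t)=\kappa_k+\delta_k'F_t\qquad\text{for all }k\text{ and all }t\ge s(k).
\end{align}
\end{lemma}

A group's contrast thus follows the factor model once the group has been scheduled, and it is observed until the group is treated. The periods in between are the ones that carry information about the factors.

\subsubsection{Baseline Case with One Factor}

Consider the baseline design of CT, in which $R=1$, $\T=4$, and $\mathcal{G}=\{3,4,\infty\}$. By \eqref{eqn:att}, recovering $ATT(3,3)$ amounts to recovering $\Delta d(3,3)=\delta_3\Delta F_3$. If $s(3)=s(4)=1$, we observe
\[
\Delta d(3,2)=\delta_3\Delta F_2,\qquad \Delta d(4,2)=\delta_4\Delta F_2,\qquad \Delta d(4,3)=\delta_4\Delta F_3 .
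\]
When these are nonzero, $\Delta d(3,3)=\Delta d(3,2)\,\Delta d(4,3)/\Delta d(4,2)$. This reproduces the CT estimand, and it uses the fact that group 4 was scheduled three periods ahead.

Now suppose that $s(4)=2$. Group 4 is then chosen partly on news that arrived in period 2, so $\Delta d(4,2)$ is unrestricted. We can multiply $\Delta F_3$ by any nonzero number, and divide $\delta_4$ by the same number, without changing the two remaining products. This moves $\Delta d(3,3)$ to any nonzero value. A lead of two periods is not enough.

\subsubsection{General Case}

Define the \emph{pipeline} in period $r$ as the set of groups that are still waiting for a date set at least $R+1$ periods earlier:
\[
\Pipe(r):=\{k\in\Gbar: k>r,\ s(k)\le r-R-1\}.
\]
When $\Pipe(r)$ is nonempty, let $x(k,r):=\big(\Delta d(k,r-1),\ldots,\Delta d(k,r-R)\big)'$ and
\[
\mathbf{\Gamma}(r):=\big[x(k,r)'\big]_{k\in\Pipe(r)},\qquad \gamma(r):=\big[\Delta d(k,r)\big]_{k\in\Pipe(r)} .
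\]
These have one row for each group in the pipeline, and both are observed. To turn a rank condition on $\mathbf{\Gamma}(r)$ into a counting condition, we use the following assumption on the parameters in \eqref{eqn:content}. Write $\bar\delta(g,r):=\delta_g+\sum_{g<k\le r}h_k\delta_k$.

\begin{assumption}[General Position]\label{ass:generic}
(i) Any $R+1$ or fewer of $F_1,\ldots,F_\T$ are affinely independent. (ii) For each $g\in\Gbar$ and $g\le r\le\T$, any $R$ or fewer of the vectors $\bar\delta(g,r)$ and $\delta_k$, $k>r$, are linearly independent.
\end{assumption}

Assumption \ref{ass:generic} excludes a set of values of $(F,\delta)$ with Lebesgue measure zero. For $R=1$, it says that the factor takes distinct values and that the loading gaps are nonzero.

By the identified set we mean the values that $ATT(g,t)$ takes over all models that satisfy Assumptions \ref{ass:stag}, \ref{ass:forecast} and \ref{ass:schedule}, with the given $R$ and $s$, and that generate the observed distribution of $(Y_1,\ldots,Y_\T,G)$.

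\begin{theorem}\label{thm:id}
Suppose that Assumptions \ref{ass:stag}--\ref{ass:schedule} hold, and let $g\in\Gbar$ and $g\le t\le\T$.
\begin{itemize}
\item[(1)] If $\mathbf{\Gamma}(r)$ has rank $R$ for each $r\in\{g,\ldots,t\}$, then $\mathbf{\Gamma}(r)\phi_r=\gamma(r)$ has a unique solution $\phi_r$, and $ATT(g,t)$ is identified by \eqref{eqn:att} and the recursion
\begin{align}\label{eqn:recursion}
d(k,r)=d(k,r-1)+x(k,r)'\phi_r,\qquad g\le k\le r,\quad r=g,\ldots,t .
\end{align}
\item[(2)] Under Assumption \ref{ass:generic}, if $|\Pipe(r)|\ge R$ for each $r\in\{g,\ldots,t\}$, then the rank conditions in (1) hold.
\item[(3)] Under Assumption \ref{ass:generic}, if $|\Pipe(r)|<R$ for some $r\in\{g,\ldots,t\}$, then the identified set for $ATT(g,t)$ contains every real number with at most one exception.
\end{itemize}
\end{theorem}

Theorem \ref{thm:id} is our main identification result. The strategy in part (1) differs from that of CT in two ways. Groups that were scheduled too recently are pooled with the never-treated group. Long horizons are reached by chaining one-period equations, each with its own pipeline, so the required lead does not grow with the horizon. Part (3) shows that no other strategy does better under these assumptions.

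\begin{corollary}[Common Lead]\label{cor:lead}
Suppose that Assumptions \ref{ass:stag}--\ref{ass:generic} hold with $\mathcal{G}=\{2,\ldots,\T,\infty\}$ and $s(k)=\max\{1,k-L\}$. If $L\ge 2R+1$, then $ATT(g,t)$ is identified exactly when $R+2\le g\le t\le\T-R$. If $L\le 2R$, then no $ATT(g,t)$ is identified or bounded on either side.
\end{corollary}

The range $R+2\le g\le t\le\T-R$ is the one that CT obtain under \eqref{eqn:ife}. Theorem \ref{thm:id} also covers planning in rounds. Suppose that adoption occurs in every period, and that all dates in a block of periods are set in the period before the block begins. Then $ATT(g,t)$ is identified exactly when $g$ and $t$ lie in the same block and outside its first $R$ and last $R$ periods.

\subsection{When Timing Is Set at Short Notice}

We now ask what a researcher who maintains \eqref{eqn:ife} would see if the lead were one period.

\begin{assumption}[Adoption Triggered by a Markov State]\label{ass:markov}
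$Y_t(0)=\theta_t+\eta+\beta_t'S_t+e_t$, where $\eta$ is integrable and:
\begin{itemize}
\item[(i)] $(S_t)$ is a square-integrable Markov process in $\mathbb{R}^R$ with $\E[S_t\mid S_{t-1}]=\alpha_t+A_tS_{t-1}$ and $A_t$ invertible;
\item[(ii)] $G$ is the first $t\in\{2,\ldots,\T\}$ with $U_t\le\pi_t(S_{t-1})$, or $\infty$ if there is none, where the $U_t$ are iid uniform on $[0,1]$ and independent of $S$;
\item[(iii)] $(e_1,\ldots,e_\T)$ has mean zero and is independent of $(S,U)$.
\end{itemize}
\end{assumption}

This is a special case of Assumptions \ref{ass:forecast} and \ref{ass:schedule} with $s(k)=k-1$. To see this, let $\I_u$ be generated by $S$ through period $u$ and $U$ through period $u+1$, and take $F_t=(A_t\cdots A_2)'\beta_t$ and $\lambda_u=(A_u\cdots A_2)^{-1}(S_u-\E[S_u])$.

\begin{assumption}[Linear Reverse Regression]\label{ass:reverse}
For $t=2,\ldots,\T$, the matrix $V_t:=\Var(S_{t-1}\mid G>t)$ is nonsingular and $\E[S_{t-1}\mid S_t,G>t]=b_t+B_tS_t$.
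\end{assumption}

Under these two assumptions $B_t$ is invertible. Appendix \ref{app:examples} verifies Assumption \ref{ass:reverse} in three cases, each with parameters that may change over time:
\begin{itemize}
\item[(a)] $S_t$ takes $R+1$ affinely independent values, all of which remain present among untreated units, and the adoption rules $\pi_t$ are arbitrary;
\item[(b)] $S_t$ is a Gaussian vector autoregression and $-\log(1-\pi_t)$ is a convex quadratic;
\item[(c)] $S_t$ is an autoregressive gamma process and $-\log(1-\pi_t)$ is affine, as in a proportional hazards model with time-varying frailty.
\end{itemize}

Let $m(g,t):=\E[S_t\mid G=g]$. After adoption, this mean follows the forward regression. Define $\widetilde m(g,t)$ to equal $m(g,t)$ for $t<g$, and to follow the \emph{inverse of the reverse regression} from then on:
\begin{align}\label{eqn:paths}
m(g,t)=\alpha_t+A_t\,m(g,t-1),\qquad \widetilde m(g,t):=B_t^{-1}\big(\widetilde m(g,t-1)-b_t\big),\qquad t\ge g .
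\end{align}
Also let $Q_t:=\Var(S_t-A_tS_{t-1}\mid G>t)$ be the variance of the news in period $t$, and let $D_g:=\E[S_{g-1}\mid G=g]-\E[S_{g-1}\mid G>g]$ be the gap created by selection.

\begin{theorem}\label{thm:equiv}
Under Assumptions \ref{ass:stag}, \ref{ass:markov} and \ref{ass:reverse}, the distribution of the observed data is also generated by a model that satisfies Assumption \ref{ass:stag} and \eqref{eqn:ife} with $R$ factors. The group-time average treatment effects in that model are
\[
\widetilde{ATT}(g,t)=ATT(g,t)+\beta_t'\big(m(g,t)-\widetilde m(g,t)\big).
\]
In particular, $\widetilde{ATT}(g,g)-ATT(g,g)=-\beta_g'Q_g(V_gA_g')^{-1}D_g$.
\end{theorem}

It follows that no test of \eqref{eqn:ife} has power greater than its size against these alternatives, in any sample size. This includes placebo tests and over-identification tests. When the rank conditions of CT hold, their estimator converges to $\widetilde{ATT}(g,t)$, as does any other estimator that is consistent under \eqref{eqn:ife} and those conditions. The bias vanishes if there is no news, because the forward regression is then the inverse of the reverse one. Otherwise the factor adjustment can be worse than none at all.

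\begin{corollary}[Comparison with Difference-in-Differences]\label{cor:did}
In Theorem \ref{thm:equiv}, let $R=1$, $\beta_{g-1}=\beta_g=1$, $A_g=\rho$ and $D_g\ne0$. Let $DID(g):=\E[\Delta Y_g\mid G=g]-\E[\Delta Y_g\mid G>g]$. If $0<\rho<1$ and $\Var(S_g\mid G>g)\ge V_g$, then
\[
\frac{\widetilde{ATT}(g,g)-ATT(g,g)}{DID(g)-ATT(g,g)}\ \ge\ 1+\frac1\rho\ >\ 2 .
\]
If $\rho=1$, then $DID(g)=ATT(g,g)$, while $\widetilde{ATT}(g,g)=ATT(g,g)-Q_gD_g/V_g$.
\end{corollary}

For a homoskedastic AR(1) process, the variance condition says that the units that remain untreated are no more dispersed than under the stationary distribution. In the random walk case, a researcher who sees unequal pre-trends and switches to \eqref{eqn:ife} trades a correct estimand for an incorrect one that fits the untreated data perfectly.

Theorem \ref{thm:equiv} exploits the fact that \eqref{eqn:ife} restricts only means. The next result shows that the equivalence can survive when the errors are required to be fully independent, so higher moments offer no general remedy.

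\begin{proposition}\label{prop:indep}
Suppose that Assumptions \ref{ass:stag} and \ref{ass:markov} hold with $R=1$ and $\eta=0$, that $S_t$ is a Gaussian AR(1) process with positive initial and innovation variances, and that $1-\pi_t(x)=q\exp\{-(x-x_0)^2/(2\omega)\}$ with $0<q<1$. For all sufficiently large $\omega$, the equivalent model in Theorem \ref{thm:equiv} can be chosen so that its error vector is independent of its fixed effects, its loadings, and $G$.
\end{proposition}

\subsection{Additional Discussion}

\begin{remark}[Testable Implications]
When $|\Pipe(r)|>R$, the equations $\mathbf{\Gamma}(r)\phi_r=\gamma(r)$ are over-identified, so the data can reject a proposed schedule. They cannot confirm one. By Theorem \ref{thm:equiv}, data generated with a lead of one period can be exactly compatible with $s\equiv1$, and hence with every schedule. The case for Assumption \ref{ass:schedule} has to come from institutional knowledge, such as statutory delays or construction times.
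\end{remark}

\begin{remark}[Anticipation]
A date that is set early may be acted on early. If outcomes can respond up to $j$ periods before adoption, our results apply after redefining treatment to begin at $G-j$ and dropping the last $j$ periods and any group left without a pre-treatment period. The required common lead becomes $2R+1+j$.
\end{remark}

\begin{remark}[Other Adoption Rules]
A threshold rule applied to a Gaussian state generally violates Assumption \ref{ass:reverse}, but the violation is small when adoption is rare. Let $\pi_t=\varepsilon\bar\pi_t$ for fixed functions $\bar\pi_t$ with values in $[0,1]$ and positive means. Uniformly in $S$, we have $\P(G=g\mid S)=\varepsilon\bar\pi_g(S_{g-1})(1+O(\varepsilon))$ and $\P(G=\infty\mid S)=1+O(\varepsilon)$. Hence $m(g,t)$ is within $O(\varepsilon)$ of $\E[S_t\bar\pi_g(S_{g-1})]/\E[\bar\pi_g(S_{g-1})]$, or of $\E[S_t]$ when $g=\infty$. For $t<g$, these limits obey the unconditional reverse regression, which is linear. By the proof of Theorem \ref{thm:equiv}, the pre-treatment group means are then within $O(\varepsilon)$ of \eqref{eqn:ife}, although $D_g$ does not in general shrink with $\varepsilon$.
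\end{remark}

\begin{remark}[Other Instruments]
Part (3) of Theorem \ref{thm:id} is about what treatment timing alone delivers. If covariates or past outcomes are known to be $\I_{r-R-1}$-measurable, they are further instruments for $\phi_r$ whenever $\{G>r\}\in\I_{r-R-1}$. Assuming this of past outcomes restricts their serial correlation, which both CT and we avoid.
\end{remark}

\subsection{Estimation}

The vector $\phi_r$ is the slope in an instrumental variables regression of $\Delta Y_r$ on a constant and $\Delta Y_{r-1},\ldots,\Delta Y_{r-R}$. The sample consists of units with $G>r$, and the instruments are indicators for the groups in $\Pipe(r)$. Given a fixed positive definite matrix $\mathbf{W}_r$, let
\[
\widehat\phi_r=\big(\widehat{\mathbf{\Gamma}}(r)'\mathbf{W}_r\widehat{\mathbf{\Gamma}}(r)\big)^{-1}\widehat{\mathbf{\Gamma}}(r)'\mathbf{W}_r\widehat\gamma(r),
\]
where hats denote sample analogues. Substituting sample analogues and $\widehat\phi_r$ into \eqref{eqn:recursion} and \eqref{eqn:att} gives $\widehat{ATT}(g,t)$. Stack these over the pairs $(g,t)$ that satisfy the rank conditions in Theorem \ref{thm:id}(1). The result has the form $\widehat{ATT}=f(n^{-1}\sum_iO_i)$, where $O_i$ stacks $\ind{G_i=g}(1,Y_{i1},\ldots,Y_{i\T})'$ over $g\in\mathcal{G}$.

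\begin{proposition}\label{prop:clt}
Suppose that Assumptions \ref{ass:stag}--\ref{ass:schedule} hold and that outcomes have finite variances. Let $\mathbf{J}$ be the Jacobian of $f$ at $\E[O]$ and let $\Psi_i:=\mathbf{J}(O_i-\E[O])$. Then
\[
\sqrt n\big(\widehat{ATT}-ATT\big)=\frac1{\sqrt n}\sum_{i=1}^n\Psi_i+o_p(1)\xrightarrow{d}\N\big(0,\E[\Psi\Psi']\big).
\]
\end{proposition}

Aggregation and the multiplier bootstrap can then proceed as in CT.

\section{Numerical Illustration}

This section reports population values, computed in closed form, for an example in which the treatment has no effect. Let $\beta_t=1$ and $S_t\in\{0,1\}$, with $\P(S_1=1)=0.4$ and $\E[S_t\mid S_{t-1}]=0.1+0.5S_{t-1}$. An untreated unit adopts next period with probability $0.6$ in state $0$ and $0.1$ in state $1$.

In every period, selection raises the mean state of the remaining units from $0.4$ to $0.6$, and the transition returns it to $0.4$. Adopters have mean state $0.1$, and the reverse regression is $0.4+0.5S_t$. Therefore
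\[
\widetilde m(g,t)=0.8-1.4\cdot2^{t-g},\qquad \widetilde m(\infty,t)=0.8-0.4\cdot2^{t-\T},\qquad m(g,g+j)=0.2-0.05\cdot2^{-j}\quad(j\ge0).
\]
The pre-treatment means have one factor, $2^t$, and every group has a different loading. The rank conditions of CT thus hold for $3\le g\le t\le\T-1$. Table \ref{tab:example} shows that the bias of their estimand is three times that of difference-in-differences on impact, and more than doubles in each later period.

\begin{table}[ht]
\centering
\caption{Population Bias When Adoption Follows a Transitory Shock}\label{tab:example}
\begin{tabular}{lrrrrrrr}
\toprule
Event time $t-g$ & $-3$ & $-2$ & $-1$ & $0$ & $1$ & $2$ & $3$\\
\midrule
True mean state $m$ & 0.625 & 0.450 & 0.100 & 0.150 & 0.175 & 0.188 & 0.194\\
Imputed mean state $\widetilde m$ & 0.625 & 0.450 & 0.100 & $-0.600$ & $-2.000$ & $-4.800$ & $-10.400$\\
Bias, one-factor model & & & & 0.750 & 2.175 & 4.988 & 10.594\\
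Bias, difference-in-differences & & & & 0.250 & 0.375 & 0.438 & 0.469\\
\bottomrule
\end{tabular}

\smallskip
{\small \textit{Notes:} Difference-in-differences uses base period $g-1$ and comparison group $\{G>t\}$.}
\end{table}

Next, keep the same selection rule, but let adoption occur $L$ periods after the state that triggered it. Both regressions have slope $1/2$, so $d(k,t)=-2^{-1-|t-k+L|}$. This is a dip whose trough is at the scheduling date. Using group $g+1$ as the instrument for period $g$ gives a coefficient of $2$ when $L=1$, of $-1$ when $L=2$, and of $1/2$ when $L\ge3$. The corresponding biases on impact are $0.75$, $0.375$ and $0$, in line with the threshold $2R+1=3$.

\section{Conclusion}

Variation in treatment timing can identify treatment effects even when unobserved heterogeneity changes over time and adoption responds to it. What is needed is that, in each period, $R$ waiting groups were scheduled at least $R+1$ periods earlier. Without this, the factor structure generically places no bound on the effects, and a transitory shock can be indistinguishable from a permanent factor. Researchers who use adoption dates as instruments should therefore document when those dates were set, because a good fit before treatment cannot settle the matter.

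\appendix
\section{Theoretical Results}

Define $Z_k:=\ind{G=k}+h_k\ind{G<k}$. For $j,k\in\Gbar$,
\begin{align}\label{eqn:dual}
\E[Z_k\mid G=j]-\E[Z_k\mid G>j]=\ind{j=k}.
\end{align}
This is immediate for $j\ge k$. For $j<k$ both terms equal $h_k$, because $Z_k=h_k$ on $\{G<k\}$ and $\E[Z_k\mid G\ge k]=h_k$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:content}}]
Suppose that the assumptions hold. Since $s$ is nondecreasing, both $\{G=k\}$ and $\{G>k\}$ belong to $\I_{s(k)}$. For $t\ge s(k)$, average \eqref{eqn:forecast} with $u=s(k)$ over each of these events and subtract. This gives \eqref{eqn:content} with $\delta_k=\E[\lambda_{s(k)}\mid G=k]-\E[\lambda_{s(k)}\mid G>k]$, and with $\kappa_k$ defined in the same way from $\eta_{s(k)}$.

Conversely, suppose that \eqref{eqn:content} holds. Let $\I_u$ be generated by the events $\{G=k\}$ with $s(k)\le u$, so that Assumption \ref{ass:schedule} holds. These $k$ form an initial segment of $\Gbar$. Reveal the events in increasing order of $k$. Revealing $\{G=k\}$ changes the conditional mean of $Y_t(0)$ by $(1-h_k)d(k,t)$ on $\{G=k\}$, by $-h_kd(k,t)$ on $\{G>k\}$, and by zero on $\{G<k\}$. Therefore
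\[
\E[Y_t(0)\mid\I_u]=\E[Y_t(0)]+\sum_{k:\,s(k)\le u}(Z_k-h_k)\,d(k,t).
\]
For $t\ge u$, \eqref{eqn:content} applies to every term. So \eqref{eqn:forecast} holds with $\theta_t=\E[Y_t(0)]$ and $(\eta_u,\lambda_u)=\sum_{k:\,s(k)\le u}(Z_k-h_k)(\kappa_k,\delta_k)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:id}}]
\emph{Part (1).} Take any model that satisfies the assumptions and generates the data, and fix $r\in\{g,\ldots,t\}$. The pipeline is nonempty, so $r\ge R+2$ and, by monotonicity, $s(k)\le r-R-1$ for all $k\le r$. Let $\mathbf{F}_r:=[\Delta F_{r-1},\ldots,\Delta F_{r-R}]$, an $R\times R$ matrix. By Lemma \ref{lem:content}, for $k\le r$ and for $k\in\Pipe(r)$,
\[
x(k,r)'=\delta_k'\mathbf{F}_r,\qquad \Delta d(k,r)=\delta_k'\Delta F_r .
\]
Thus $\mathbf{\Gamma}(r)=[\delta_k']_{k\in\Pipe(r)}\mathbf{F}_r$, and the rank condition forces $\mathbf{F}_r$ to be invertible. With $\phi_r:=\mathbf{F}_r^{-1}\Delta F_r$, we obtain $\Delta d(k,r)=x(k,r)'\phi_r$ for all of these $k$. For $k\in\Pipe(r)$, this is the system $\mathbf{\Gamma}(r)\phi_r=\gamma(r)$, which determines $\phi_r$. For $k\le r$, it is \eqref{eqn:recursion}.

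The contrasts $d(k,u)$ with $k\ge g$ and $u\le g-1$ are observed. Suppose that they are known for $k\ge g$ and $u\le r-1$. Then $d(k,r)$ is observed for $k>r$ and is given by \eqref{eqn:recursion} for $g\le k\le r$. By induction, every term in \eqref{eqn:att} is identified.

\emph{Part (2).} Assumption \ref{ass:generic}(i) makes $\mathbf{F}_r$ invertible, and Assumption \ref{ass:generic}(ii) gives $[\delta_k']_{k\in\Pipe(r)}$ rank $R$.

\emph{Part (3).} Fix $r\in\{g,\ldots,t\}$ with $|\Pipe(r)|<R$. Subtracting $F_{r-1}$ from every $F_u$ and adjusting the $\kappa_k$, we may assume that $F_{r-1}=0$. The points $F_u$ with $\max\{1,r-R\}\le u\le r-1$, together with $F_t$, number at most $R+1$, so they are affinely independent. The vectors $\bar\delta(g,r)$ and $\delta_k$, $k\in\Pipe(r)$, number at most $R$, so they are linearly independent. Hence there are $a,z\in\mathbb{R}^R$ with
\begin{align*}
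z'F_u&=0\quad(\max\{1,r-R\}\le u\le r-1), & z'F_t&=1,\\
a'\delta_k&=0\quad(k\in\Pipe(r)), & a'\bar\delta(g,r)&=1 .
\end{align*}
Let $c$ be any real number with $1+c\,z'a\ne0$, which excludes at most one value. Then $\mathbf{M}:=\mathbf{I}_R+c\,az'$ is invertible. Define
\[
F_u^c:=\begin{cases}F_u&u<r,\\ \mathbf{M}F_u&u\ge r,\end{cases}
\qquad
\delta_k^c:=\begin{cases}\delta_k&k\le r\text{ or }k\in\Pipe(r),\\ (\mathbf{M}')^{-1}\delta_k&\text{otherwise.}\end{cases}
\]
We claim that, for all $k$ and all $u\ge s(k)$,
\begin{align}\label{eqn:shear}
(\delta_k^c)'F_u^c=\delta_k'F_u+c\,(a'\delta_k)(z'F_u)\ind{k\le r\le u}.
\end{align}
For $k\le r$, this follows from the definition of $\mathbf{M}$. For $k\in\Pipe(r)$, it holds because $a'\delta_k=0$. Every other $k$ has $s(k)\ge r-R$. By the choice of $z$, we then have $F_u^c=\mathbf{M}F_u$ for all $u\ge s(k)$, so $\mathbf{M}$ cancels.

Now keep $G$ and the observed outcomes unchanged, and replace the untreated potential outcomes by
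\[
Y_u^c(0):=Y_u(0)+c\,(z'F_u)\ind{u\ge r}\sum_{k\le r}(a'\delta_k)Z_k .
\]
The added term vanishes unless $G\le r\le u$, so Assumption \ref{ass:stag} still holds. By \eqref{eqn:dual} and \eqref{eqn:shear}, the new contrasts equal $\kappa_k+(\delta_k^c)'F_u^c$ for $u\ge s(k)$. By Lemma \ref{lem:content}, Assumptions \ref{ass:forecast} and \ref{ass:schedule} hold too. In period $t$ and on $\{G=g\}$, the added term equals $c\,(z'F_t)\,a'\bar\delta(g,r)=c$. The new model therefore has the same observed data and the treatment effect $ATT(g,t)-c$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:lead}}]
The pipeline is empty for $r<R+2$. Otherwise it consists of the $k$ with $r<k\le\min\{\T,\,r+L-R-1\}$. So $|\Pipe(r)|\ge R$ if and only if $R+2\le r\le\T-R$ and $L\ge2R+1$. Apply Theorem \ref{thm:id}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:equiv}}]
The events $\{G>t\}$ and $\{G=g\}$, $g\le t$, are determined by $H_t^-:=(S_1,\ldots,S_{t-1},U_2,\ldots,U_t)$, and $\E[S_t\mid H_t^-]=\alpha_t+A_tS_{t-1}$. This gives the first equation in \eqref{eqn:paths}. It also shows that, given $G>t$, we have $\mathrm{Cov}(S_{t-1},S_t)=V_tA_t'$ and $\Var(S_t)=A_tV_tA_t'+Q_t$. By Assumption \ref{ass:reverse}, $V_tA_t'=B_t(A_tV_tA_t'+Q_t)$. The left side is invertible, so $B_t$ is invertible and
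\begin{align}\label{eqn:Binv}
B_t^{-1}=A_t+Q_t(V_tA_t')^{-1}.
\end{align}

Next, take $g\in\mathcal{G}$ and $2\le t\le\T$ with $t<g$. The event $\{G=g\}$ is the intersection of $\{G>t\}$ with an event determined by $H_t^+:=(S_t,\ldots,S_\T,U_{t+1},\ldots,U_\T)$. By the Markov property, $H_t^-$ and $H_t^+$ are independent given $S_t$. Hence
\begin{align}\label{eqn:CI}
\text{the law of $S_{t-1}$ given $(H_t^+,\,G=g)$ equals its law given $(S_t,\,G>t)$.}
\end{align}
Taking means gives $m(g,t-1)=b_t+B_tm(g,t)$. Together with \eqref{eqn:paths}, this shows that $\widetilde m(g,t-1)=b_t+B_t\widetilde m(g,t)$ for every $g\in\mathcal{G}$ and every $t\ge2$.

Define invertible affine maps by $\Phi_1(x):=x$ and $\Phi_t(x):=\Phi_{t-1}(b_t+B_tx)$. They do not depend on $g$, and $\widetilde m(g,t)=\Phi_t^{-1}(m(g,1))$. Define $\widetilde\theta_t$ and $\widetilde F_t$ by
\begin{align}\label{eqn:pseudo}
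\theta_t+\beta_t'\Phi_t^{-1}(x)=\widetilde\theta_t+x'\widetilde F_t\qquad\text{for all }x,
\end{align}
and set
\[
\widetilde Y_t(0):=Y_t(0)+\beta_t'\big(\widetilde m(G,t)-m(G,t)\big),\qquad \widetilde\eta:=\E[\eta\mid G],\qquad \widetilde\lambda:=m(G,1).
\]
Then $\widetilde Y_t(0)=Y_t$ for $t<G$, and $\E[\widetilde Y_t(0)\mid G]=\widetilde\theta_t+\widetilde\eta+\widetilde\lambda'\widetilde F_t$. Since $\widetilde\eta$ and $\widetilde\lambda$ are functions of $G$, the residual has mean zero given $(\widetilde\eta,\widetilde\lambda,G)$. So \eqref{eqn:ife} holds with the same observed data, and the treatment effects are as stated.

Finally, both regressions for period $g$ pass through the mean of $(S_{g-1},S_g)$ given $G>g$. Thus $m(g,g)-\E[S_g\mid G>g]=A_gD_g$ and $\widetilde m(g,g)-\E[S_g\mid G>g]=B_g^{-1}D_g$. Subtract and use \eqref{eqn:Binv}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:did}}]
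By the last step of the previous proof, the bias of $DID(g)$ is $(\rho-1)D_g$ and that of $\widetilde{ATT}(g,g)$ is $(\rho-B_g^{-1})D_g$. In the first case, $B_g^{-1}=\Var(S_g\mid G>g)/(\rho V_g)\ge1/\rho$. The ratio is therefore at least $(1/\rho-\rho)/(1-\rho)=1+1/\rho$. The second case follows from \eqref{eqn:Binv}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:indep}}]
This is case (b), so $(S_1,\ldots,S_t)$ is Gaussian given $G>t$. Let $X_t:=\Phi_t(S_t)$. Given $G>t$, the increment $\xi_t:=X_{t-1}-X_t$ is a multiple of the residual from the reverse regression. It is therefore $\N(0,\sigma_t^2)$ for some $\sigma_t^2$, and it is independent of $S_t$. By \eqref{eqn:CI}, given $G=g$, the variables $X_{g-1},\xi_{g-1},\ldots,\xi_2$ are independent and the $\xi_t$ have these same laws. For $g=\infty$, read $g-1$ as $\T$.

Fix a finite $g$. Let $\N(\mu,v)$ and $\N(\mu_+,v_+)$ be the laws of $X_{g-1}$ given $G\ge g$ and given $G>g$, and let $\Sigma:=\sum_{t=g}^\T\sigma_t^2$. Each round of selection multiplies a Gaussian density by a Gaussian kernel, which strictly reduces its variance. Also, $\Var(X_{t-1}\mid G>t)=\sigma_t^2+\Var(X_t\mid G>t)$. Iterating these two facts gives $v>v_+\ge\Sigma+\Var(X_\T\mid G>\T)$. The law of $X_{g-1}$ given $G=g$ is $h_g^{-1}[\N(\mu,v)-(1-h_g)\N(\mu_+,v_+)]$. This is the convolution of $\N(0,\Sigma)$ with the signed measure
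\[
\Lambda_g:=h_g^{-1}\big[\N(\mu,v-\Sigma)-(1-h_g)\N(\mu_+,v_+-\Sigma)\big].
\]
The ratio of the second normal density to the first has supremum
\[
\sqrt{\frac{v-\Sigma}{v_+-\Sigma}}\ \exp\left\{\frac{(\mu-\mu_+)^2}{2(v-v_+)}\right\}.
\]
In terms of $X_{g-1}$, the selection kernel has center $x_1:=\Phi_{g-1}(x_0)$ and variance $\omega_1$, equal to $\omega$ times the squared slope of $\Phi_{g-1}$. Gaussian updating gives $v-v_+=v^2/(v+\omega_1)$ and $\mu_+-\mu=v(x_1-\mu)/(v+\omega_1)$. As $\omega\to\infty$, the means and covariances of $(S_1,\ldots,S_t)$ given $G>t$ converge to their unconditional values. Hence $\omega_1\to\infty$, while $\mu$, $v$ and $x_1$ converge and $v_+-\Sigma$ stays bounded away from zero. The supremum therefore tends to one. Since $1-h_g\le q<1$, each $\Lambda_g$ is a probability measure for large $\omega$. Let $\Lambda_\infty$ be the law of $X_\T$ given $G=\infty$.

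Now draw $G$ from its distribution and $\widetilde\lambda$ from $\Lambda_G$. Independently of these and of each other, draw $e$ and $\xi_2,\ldots,\xi_\T$, and set
\[
\widetilde Y_t(0):=\widetilde\theta_t+\widetilde\lambda\widetilde F_t+\widetilde e_t,\qquad \widetilde e_t:=e_t+\widetilde F_t\sum_{u>t}\xi_u .
\]
The vector $\widetilde e$ has mean zero and is independent of $(\widetilde\lambda,G)$. Given $G=g$, the vector $(\widetilde\lambda+\sum_{u>t}\xi_u)_{t<g}$ has the law of $(X_t)_{t<g}$. By \eqref{eqn:pseudo}, $G$ and the pre-treatment outcomes have their observed joint law. Draw the treated outcomes from their observed conditional law given these variables. The mean of $\Lambda_g$ is $\E[X_{g-1}\mid G=g]=m(g,1)$, so the treatment effects are again $\widetilde{ATT}(g,t)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:clt}}]
The map $f$ is built from sums, products, and division by the quantities $\det(\mathbf{\Gamma}(r)'\mathbf{W}_r\mathbf{\Gamma}(r))$ and by probabilities of nonempty sets of groups. All of these are positive at $\E[O]$, so $f$ is differentiable there. By Theorem \ref{thm:id}(1), $f(\E[O])=ATT$. The central limit theorem and the delta method give the result.
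\end{proof}

\section{Additional Details about the Reverse Regression}\label{app:examples}

This section verifies Assumption \ref{ass:reverse} in the three cases listed in the text.

In case (a), every function on $R+1$ affinely independent points of $\mathbb{R}^R$ is the restriction of an affine function. Both regressions are therefore linear. The matrix $V_t$ is nonsingular when each value of $S_{t-1}$ has positive probability given $G>t$.

Case (b) is a discrete-time version of the quadratic hazard model of \citet{WM}. Suppose that the initial and innovation variances are nonsingular. Given $G>t$, the density of $(S_1,\ldots,S_t)$ is proportional to a Gaussian density times $\prod_{u=2}^t(1-\pi_u(S_{u-1}))$. This product is the exponential of a concave quadratic. The conditional law is thus a nondegenerate Gaussian, and its regressions are linear.

In case (c), the process is that of \citet{GJ}. Given $S_{t-1}$, draw $N_t$ from a Poisson distribution with mean $\zeta_tS_{t-1}$, and then draw $S_t$ from a gamma distribution with shape $\nu+N_t$ and rate $\tau_t$. Here $\nu,\zeta_t,\tau_t>0$, and $S_1$ is gamma with shape $\nu$. Suppose that $S_{t-1}$ given $G>t-1$ is gamma with shape $\nu$. Selection multiplies its density by a nonincreasing exponential. Given $G>t$, it is therefore still gamma with shape $\nu$ and some rate $\varrho$.

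Put $p:=\zeta_t/(\varrho+\zeta_t)$ and condition on $G>t$. Then $\E[S_{t-1}\mid N_t,S_t]=(\nu+N_t)/(\varrho+\zeta_t)$, and the joint density of $(N_t,S_t)$ at $(j,y)$ is proportional to $(p\tau_ty)^j\,y^{\nu-1}e^{-\tau_ty}/j!$. So $N_t$ given $S_t$ is Poisson with mean $p\tau_tS_t$, and
\[
\E[S_{t-1}\mid S_t,G>t]=\frac{\nu+p\tau_tS_t}{\varrho+\zeta_t}.
\]
Summing over $j$ shows that $S_t$ given $G>t$ is gamma with shape $\nu$ and rate $(1-p)\tau_t$, which completes the induction.

\end{document}
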